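# A short proof of the dimension theorem for assignment polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Magos, Mourtos and Appa proved that the $k$-index axial assignment polytope of order $n\ge 3$ has the dimension of its linear relaxation, and that so does the planar polytope of order $n\ge\max\{5,k-1\}$ whenever it is non-empty. This paper obtains both results from one short argument, valid for every non-empty $(k,s)$ assignment polytope of order $n>2^s$. It uses a product basis, interchanges of symbols and the pigeonhole principle. Their clique facets of the axial polytope, for $k\ge3$ and $n\ge4$, follow as a consequence. One further identity yields the dimension of every non-empty $(k,s)$ assignment polytope with $1\le s<k$ and $n\ge2$. This dimension is smaller than that of the relaxation exactly when $k\ge s+2$ and $n=s+1$.

## 1 Introduction

Many assignment problems ask for a set of $k$-tuples over $n$ symbols in which any $s$ positions display every combination of symbols exactly once. The case $s=1$ gives the *axial* problems, among them bipartite perfect matching. The case $s=2$ gives the *planar* problems, whose solutions are sets of $k-2$ mutually orthogonal Latin squares. A polyhedral study of these problems starts from the dimension of $P_I^{(k,s)}$, the convex hull of the solutions.

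Following work on three indices ([3, 8]), Magos, Mourtos and Appa ([13], see also [2]) showed that the linear relaxation has dimension

$$\sum_{r=0}^{k-s-1}\binom kr (n-1)^{k-r}.\tag{1.1}$$

Their main theorem states that $P_I^{(k,s)}$, if non-empty, also has this dimension when $s=1$, $n\ge3$, and when $s=2$, $n\ge\max\{5,k-1\}$. Their proof computes the rank of the constraint matrix by deleting rows and exhibiting a triangular submatrix. It then derives a separate recurrence for each of the two values of $s$.

Three later approaches are closely related.

- Ćustić and Klinz [6] study the weights under which all solutions have the same value, which is an equivalent question. They give a short proof for $s=1$ and a longer one for $s=k-1$. They also find an exception at $(k,s,n)=(4,2,3)$.
- Bulutoglu [4] uses representation theory to restrict the possible dimensions. He obtains a divisibility condition that is sufficient for (1.1) to be attained.
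- Lee [11] uses association schemes and Fourier analysis over finite fields. He determines the dimension for prime powers $n$ and $k\le n+1$, finds two infinite exceptional families, and reaches some other orders by products.

The proof given here needs no representations, eigenvalues or finite fields, and no construction of special solutions. In a suitable basis, the rank can be read off directly. Taking differences under interchanges of symbols isolates a leading term of any valid equation. If that term involves more than $s$ positions, it forces every solution to have an even number of tuples in a certain box. For $n>2^s$, the pigeonhole principle provides a solution with exactly one tuple there. For $s=1$ and $s=2$ the condition $n>2^s$ reads $n\ge3$ and $n\ge5$, so the whole theorem of [13] is covered.

Several ingredients have precedents. Interchanges and their repeated differences appear in [13], and alternating sums over $2\times\dots\times2$ boxes appear in [6]. The product basis is the usual coding of a factorial design by reference levels, and the rank is also studied in [10]. What this paper contributes to the proof is the combination of Lemmas 4.1 and 4.2.

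Section 2 collects the polyhedral facts needed. Sections 3–5 contain the complete proof of the dimension theorem. The last two results are supplements, on which that proof does not depend: Section 6 derives the clique facets of [13], and Section 7 treats the orders $n\le2^s$.

### 1.1 Definitions and notation

Let $K=\{1,\dots,k\}$ be the set of *positions*, $N=\{1,\dots,n\}$ the set of *symbols* and $M=N^k$ the set of *tuples*. Two tuples are *disjoint* if they differ in every position. Vectors $a\in\mathbb R^M$ are viewed as functions on $M$, and $a(C)=\sum_{u\in C}a(u)$ for $C\subseteq M$. The bracket $[\,\cdot\,]$ equals $1$ if the enclosed statement is true and $0$ otherwise.

For $b\in M$, let $T(b)=\{t\in K:b_t\ne1\}$. Exactly $\binom kr(n-1)^r$ tuples have $|T(b)|=r$. Define

$$y_b(u)=\prod_{t\in T(b)}[u_t=b_t],\qquad d_b(u)=\prod_{t\in T(b)}\big([u_t=b_t]-[u_t=1]\big).$$

Thus $d_b$ equals $\pm1$ on the *box* $\{u:u_t\in\{1,b_t\}\text{ for all }t\in T(b)\}$ and vanishes elsewhere.

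### 1.2 Mathematical formulation

For $0\le s\le k$, the $(k,s)$ assignment problem of order $n$ has the constraints

$$\sum\{x(u):u_t=m_t\text{ for all }t\in S\}=1\qquad (S\subseteq K,\ |S|=s,\ m\in N^S),\tag{1.2}$$

with $x\in\{0,1\}^M$. We write (1.2) as $Ax=e$. A *solution* is a set $C\subseteq M$ whose incidence vector satisfies (1.2). The polytope $P_I^{(k,s)}$ is the convex hull of these incidence vectors. Its linear relaxation is $P^{(k,s)}=\{x\ge0:Ax=e\}$.

## 2 Assignment polytopes and their equations

Let $R$ be the row space of $A$. The constant vector with entries $n^{s-k}$ is a strictly positive point of $P^{(k,s)}$. Hence

$$\dim P^{(k,s)}=n^k-\dim R.\tag{2.1}$$

Suppose that a solution exists. Let $E$ be the space of all $a\in\mathbb R^M$ such that $a(C)$ takes the same value for every solution $C$. This is the orthogonal complement of the differences of points of $P_I^{(k,s)}$, so

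$$\dim P_I^{(k,s)}=n^k-\dim E.\tag{2.2}$$

Clearly $R\subseteq E$, and the two polytopes have the same dimension exactly when $E=R$.

A *relabelling* permutes the symbols separately in each position. It permutes the constraints (1.2), and therefore maps solutions to solutions.

## 3 The $(k,s)$ linear assignment polytope

**Theorem 3.1.** *The functions $y_b$, $b\in M$, form a basis of $\mathbb R^M$, and those with $|T(b)|\le s$ form a basis of $R$. Consequently,*

$$\operatorname{rank}A=\sum_{r=0}^s\binom kr(n-1)^r,$$

*and $\dim P^{(k,s)}$ is given by (1.1).*

*Proof.* The functions $1,[z=2],\dots,[z=n]$ of one symbol $z$ form a basis of $\mathbb R^N$. Taking products over the positions in a set $S$, we see that the $y_b$ with $T(b)\subseteq S$ form a basis of the functions that depend only on these positions. The choice $S=K$ gives the first claim. For $|S|=s$, the same space is spanned by the rows of (1.2) belonging to $S$, which gives the second claim. Finally, (2.1) shows that $\dim P^{(k,s)}$ is the number of tuples $b$ with $|T(b)|>s$. This number is (1.1). □

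## 4 The $(k,s)$ assignment polytope

The first lemma extracts a single term from a valid equation.

**Lemma 4.1.** *Let $a=\sum_{c\in M}\alpha_cy_c$ be a non-zero element of $E$. Among the tuples with a non-zero coefficient, choose $b$ with $|T(b)|$ largest. If $T(b)\neq\emptyset$, then $d_b(C)=0$ for every solution $C$.*

*Proof.* For $t\in T(b)$, let $\tau_t$ interchange the symbols $1$ and $b_t$ in position $t$, and put

$$(D_tf)(u)=f(u)-f(\tau_tu).$$

If $f\in E$, then $(D_tf)(C)=f(C)-f(\tau_tC)=0$ for every solution $C$. In particular, $D_tf\in E$. Hence, with $D=\prod_{t\in T(b)}D_t$, we have $(Da)(C)=0$ for every solution $C$.

The operator $D_t$ acts only on the factor of $y_c$ in position $t$. If $c_t\ne b_t$, that factor is either the constant $1$, or $[u_t=c_t]$ with $c_t\notin\{1,b_t\}$. In both cases $D_t$ annihilates it. So $Dy_c=0$ unless $c$ agrees with $b$ on $T(b)$. By the choice of $b$, the only such $c$ with $\alpha_c\ne0$ is $b$ itself. Therefore

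$$Da=\alpha_bDy_b=\alpha_bd_b,$$

and the claim follows. □

The second lemma finds a box containing just one tuple of a given solution.

**Lemma 4.2.** *Let $n>2^s$, let $C$ be a solution, and let $T\subseteq K$ satisfy $|T|>s$. There are two-element sets $B_t\subseteq N$, $t\in T$, such that exactly one $u\in C$ has $u_t\in B_t$ for all $t\in T$.*

*Proof.* We may assume that $|T|=s+1$, since in any further position we can take a pair containing the symbol of the tuple found. We use induction on $s$. For $s=0$, the solution consists of one tuple and the claim is clear.

Let $s\ge1$ and fix $p\in T$. The tuples of $C$ with $u_p=1$ form, after deletion of position $p$, a solution with parameters $(k-1,s-1)$. By induction, there are pairs $B_t$, $t\in T\setminus\{p\}$, such that

$$C'=\{u\in C:u_t\in B_t\text{ for all }t\in T\setminus\{p\}\}$$

contains exactly one tuple with $u_p=1$. Since $T\setminus\{p\}$ has $s$ positions, (1.2) gives $|C'|=2^s<n$. Hence some symbol $z$ does not occur in position $p$ in $C'$. Take $B_p=\{1,z\}$. □

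**Theorem 4.3.** *If $n>2^s$ and $P_I^{(k,s)}\ne\emptyset$, then $E=R$. Hence $\dim P_I^{(k,s)}=\dim P^{(k,s)}$.*

*Proof.* Suppose that $a\in E\setminus R$, and choose $b$ as in Lemma 4.1. Theorem 3.1 gives $|T(b)|>s$. Apply Lemma 4.2 to any solution, with $T=T(b)$, and relabel so that $B_t=\{1,b_t\}$ for every $t\in T(b)$. The resulting solution $C$ has exactly one tuple in the box of $d_b$. Thus $d_b(C)=\pm1$, contradicting Lemma 4.1. □

## 5 The axial and planar assignment polytopes

The diagonal $\{(z,\dots,z):z\in N\}$ is an axial solution, so $P_I^{(k,1)}$ is never empty. Theorems 3.1 and 4.3, with $s=1$ and $s=2$, now give Theorems 5.1 and 7.1 of [13].

**Corollary 5.1.** *For $n\ge3$,*

$$\dim P_I^{(k,1)}=\sum_{r=0}^{k-2}\binom kr(n-1)^{k-r}.$$

**Corollary 5.2.** *For $n\ge5$, if $P_I^{(k,2)}\ne\emptyset$, then*

$$\dim P_I^{(k,2)}=\sum_{r=0}^{k-3}\binom kr(n-1)^{k-r}.$$

## 6 A family of facets for the axial assignment polytope

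Let $s=1$ and $k\ge3$. Let $\mathcal F$ consist of all subsets of $K$ with more than $k/2$ elements and, if $k$ is even, of one set from each complementary pair of $k/2$-subsets. Any two members of $\mathcal F$ intersect, exactly one set of each complementary pair belongs to $\mathcal F$, and every member has at least two elements. For $c\in M$, put

$$I(u)=\{t:u_t=c_t\},\qquad Q=\{u\in M:I(u)\in\mathcal F\}.$$

The next statement combines Theorems 6.6 and 6.7 of [13]. Clique inequalities are studied further in [12]. We deduce the statement from Theorem 4.3 at order $n-1$, using the fact that any set of pairwise disjoint tuples extends to an axial solution.

**Theorem 6.1.** *For $k\ge3$ and $n\ge4$, the inequality $x(Q)\le1$ defines a facet of $P_I^{(k,1)}$.*

*Proof.* Relabel so that $c=(n,\dots,n)$. The tuples of a solution have pairwise disjoint sets $I(u)$, so at most one of them lies in $Q$. The inequality is therefore valid. The face $\Phi$ it defines is non-empty, because $c\in Q$.

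Take a minimal $F\in\mathcal F$ and $t\in F$. The sets $\{t\}$, $F\setminus\{t\}$ and $K\setminus F$ partition $K$, and none belongs to $\mathcal F$. Choose three pairwise disjoint tuples having these as their sets $I(u)$. Any solution containing them avoids $Q$, so $\Phi$ is proper.

Now let $a\in\mathbb R^M$ be such that $ax$ is constant on $\Phi$. Write $\mathbf 1=(1,\dots,1)$, and let $u^t$ have the symbol $u_t$ in position $t$ and $1$ elsewhere. The function

$$\ell(u)=\sum_{t\in K}a(u^t)-(k-1)\,a(\mathbf 1)$$

belongs to $R$. We claim that $a(u)=\ell(u)$ for every $u\notin Q$.

Given such a $u$, define $v$ by $v_t=2$ if $u_t=n$, and $v_t=n$ otherwise. Then $I(v)=K\setminus I(u)\in\mathcal F$, so every solution containing $v$ lies in $\Phi$. Removing $v$ from these solutions gives precisely the axial solutions of order $n-1\ge3$ on $M'=\prod_t(N\setminus\{v_t\})$. By Theorem 4.3, the restriction of $a$ to $M'$ is a sum of functions of one position each. Since $M'$ contains $u$, $\mathbf 1$ and every $u^t$, the claim follows.

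Thus $a-\ell$ vanishes outside $Q$, and $(a-\ell)x$ has a constant value $\pi$ on $\Phi$. Every $u\in Q$ lies in a solution, which contains no other tuple of $Q$. Hence $(a-\ell)(u)=\pi$. So $a$ lies in the span of $R$ and the incidence vector of $Q$, and

$$\dim\Phi\ge n^k-\dim R-1=\dim P_I^{(k,1)}-1.\qquad\square$$

## 7 Assignment polytopes of small order

Lemma 4.1 holds at every order, but Lemma 4.2 does not. For example, the Cayley table of $\mathbb Z_2\times\mathbb Z_2$ meets every $2\times2\times2$ box in an even number of tuples. For small orders we replace the pigeonhole principle by a sum of squares. Throughout this section $n\ge2$. For $w\ge1$, define

$$\sigma_s(w)=\sum_{j=0}^w(-1)^{w-j}\binom wj\,n^{\max\{j-s,\,0\}}.$$

These numbers are known in coding theory. The product $\binom kw\sigma_s(w)$ is the $w$th term of the dual weight distribution of a maximum distance separable code, and its non-negativity is a case of Delsarte's inequalities [7]. The vanishing of such terms is studied in [1, 9]. Up to positive factors, they are also the eigenvalues in Lee's spectral method [11], applied to the Hamming scheme. We use none of these results.

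**Lemma 7.1.** *Suppose that a solution exists, and let $|T(b)|=w\ge1$. Then $\sigma_s(w)\ge0$, with equality if and only if $d_b(C)=0$ for every solution $C$.*

*Proof.* Let $T=T(b)$. For $p,q\in N^T$, put

$$d_{p,q}(u)=\prod_{t\in T}\big([u_t=p_t]-[u_t=q_t]\big).$$

Each $d_{p,q}$ is either zero or a relabelling of $d_b$, and $d_b$ is one of them. For any two symbols $z,z'$,

$$\sum_{i,j\in N}\big([z=i]-[z=j]\big)\big([z'=i]-[z'=j]\big)=2\big(n[z=z']-1\big).$$

Hence, for every solution $C$,

$$\sum_{p,q}d_{p,q}(C)^2=2^w\sum_{u,v\in C}\ \prod_{t\in T}\big(n[u_t=v_t]-1\big)=2^wn^{2s}\sigma_s(w).$$

For the last equality, expand the product. There are $n^s$ choices of $u\in C$, and exactly $n^{\max\{s-j,0\}}$ tuples $v\in C$ agree with $u$ on a given set of $j$ positions. Both claims follow, since relabellings preserve the set of solutions. □

**Lemma 7.2.** *For $s,w\ge1$, we have $\sigma_s(w)=0$ if $w\le s$. Otherwise,*

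$$\sigma_s(w)=\sum_{i=0}^{w-s-1}(-1)^ig_i,\qquad\text{where } g_i=\binom{s+i-1}{i}(n-1)^{w-s-i}.$$

*Proof.* Let $G_s(\xi)=\sum_{w\ge1}\sigma_s(w)\xi^w$. The binomial theorem gives $\sigma_0(w)=(n-1)^w$. For $s\ge1$ we have $\sigma_s(1)=0$, and Pascal's rule gives $\sigma_s(w+1)+\sigma_s(w)=\sigma_{s-1}(w)$. Thus $(1+\xi)G_s=\xi G_{s-1}$, so $G_s=\xi^s(1+\xi)^{-s}G_0$. Compare the coefficients of $\xi^w$. □

**Theorem 7.3.** *Let $1\le s<k$, $n\ge2$ and $P_I^{(k,s)}\ne\emptyset$. If $k=s+1$ or $n\ge s+2$, then $\dim P_I^{(k,s)}=\dim P^{(k,s)}$. In every other case $n=s+1$, and*

$$\dim P_I^{(k,s)}=\begin{cases}2^{k-1}-1, & s=1,\\[4pt] \dim P^{(k,s)}-\dbinom{k}{s+2}s^{s+2}, & s\ge2.\end{cases}$$

*Proof.* Let $Z$ be the set of tuples $b$ such that $T(b)=\emptyset$ or $\sigma_s(|T(b)|)=0$. By Lemmas 4.1 and 7.1, every non-zero $a\in E$ has a non-zero coefficient $\alpha_b$ with $b\in Z$. Hence $\dim E\le|Z|$.

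Conversely, $d_b\in E$ for every $b\in Z$. This follows from Lemma 7.1 when $T(b)\ne\emptyset$, and $d_b$ is constant otherwise. The $d_b$ are linearly independent, being the products formed from the basis $1,\ [z=2]-[z=1],\dots,[z=n]-[z=1]$ of $\mathbb R^N$. So $\dim E=|Z|$, and (2.2) gives

$$\dim P_I^{(k,s)}=\sum\Big\{\binom kw(n-1)^w:\ s<w\le k,\ \sigma_s(w)\ne0\Big\}.\tag{7.1}$$

By Theorem 3.1, $\dim P^{(k,s)}$ is the same sum without the condition $\sigma_s(w)\neq0$.

Since $\sigma_s(s+1)=n-1>0$, the case $k=s+1$ is settled. Let $k\ge s+2$. Lemmas 7.1 and 7.2 give

$$\sigma_s(s+2)=(n-1)(n-1-s)\ge0,$$

so $n\ge s+1$, a bound due to Bush [5]. Consecutive terms in Lemma 7.2 satisfy

$$\frac{g_{i+1}}{g_i}=\frac{s+i}{(i+1)(n-1)}\le\frac{s}{n-1},$$

and the inequality is strict when $s\ge2$ and $i\ge1$. There are three cases.

(a) If $n\ge s+2$, the positive terms $g_i$ decrease strictly. Hence $\sigma_s(w)>0$ for all $w>s$.

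(b) If $n=s+1$ and $s\ge2$, then $g_0=g_1$ and the later terms decrease strictly. Among the values $w>s$, the sum therefore vanishes only at $w=s+2$.

(c) If $n=2$ and $s=1$, every $g_i$ equals $1$. Hence $\sigma_1(w)\ne0$ exactly when $w$ is even.

Substitution in (7.1) completes the proof. □

That terms can be lost only in the whole blocks displayed in (7.1) was shown by Bulutoglu [4]. For $(k,s,n)=(4,2,3)$, Theorem 7.3 gives a loss of $16$, in agreement with the computation in [6]. For $(k,s)=(n+1,n-1)$ it gives the loss $(n-1)^{n+1}$, which Lee [11] obtained for prime powers $n$. To our knowledge, the classification for arbitrary orders has not been stated before.

## 8 Concluding remarks

The dimension theorem for axial and planar polytopes rests on two facts. A leading term of any valid equation yields an equation supported on a box. For $n>2^s$, any one solution can be relabelled to violate that equation, provided the term involves more than $s$ positions. The axial clique facets for $k\ge3$, $n\ge4$ follow by applying the theorem at the next smaller order.

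Replacing the pigeonhole principle by a sum of squares determines the dimension of every non-empty polytope with $1\le s<k$ and $n\ge2$. These arguments do not decide for which parameters a solution exists, a question that includes the existence of finite projective planes.
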